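# Local Stability and Approximate Global Convexity Coincide in Generative Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative diffusion models are believed to start in a symmetric phase, governed by a single convex potential well, which ends with an instability. We prove a version of this picture for every data distribution on $\mathbb R^D$ with finite second moment, assuming the exact score.

Our main theorem compares two quantities. The local one is the expected time that a trajectory has spent at points where the potential has a direction of negative curvature. The global one is the total variation distance from the noised data to the nearest law whose potential is convex everywhere. At signal levels bounded away from one, each quantity is at most a power of the other, times a factor polynomial in $D$ and logarithmic in the second moment. Nothing is lost in the signal level or in the curvature.

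Thus, while instabilities remain polynomially rare, generation is statistically close to a contracting dynamics with a single fixed-point that has all the orthogonal symmetries of the data. The end of this phase can be located, up to a polynomial change of tolerance, from polynomially many Jacobians of the score. We also show that, at tolerance $\varepsilon$, convexity is lost within a factor $O(\log(D/\varepsilon))$ of the squared signal level at which a first feature of the sample is selected. The factor $\log D$ is necessary.

## 1 Introduction

Generative diffusion models turn Gaussian noise into data by reversing a noising process (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021). Raya and Ambrogioni (2023) proposed that this happens through spontaneous symmetry breaking. At first, a particle fluctuates in a single well, around a fixed-point that shares the symmetries of the data, and its fluctuations are forgotten. At a critical time the well loses stability, and the particle starts to select the features of its sample.

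They computed the critical time for two points and for a sphere, and bounded it for centered data of constant norm. For real data they relied on sample quality and on the shape of the potential along curves between generated samples, and they noted that the exact time was out of reach.

This evidence is local, while a single well is a global property. In high dimension the difference is serious. Trajectories visit only a thin typical set, and even the midpoint of two samples usually lies far outside it. One could therefore imagine a potential that is convex wherever it is probed, although no convex potential describes the law of the samples. Asking for convexity of the exact potential is too strict, since an outlier of arbitrarily small weight can destroy it.

In this paper, we show that local evidence is enough, provided that it is collected at all earlier times. For data with finite second moment and the exact score, we prove the following.

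1. Trajectories have rarely met an unstable direction up to a given time if and only if the noised law at that same time is close to a single convex well. The two tolerances are polynomially related at signal levels bounded away from one (Theorem 1).
2. Until then, the generative process is close in total variation to a contracting process with a single, fully symmetric fixed-point (Corollary 2).
3. The loss of convexity and the first selection of a feature occur at the same squared signal level, up to a logarithmic factor that cannot be removed (Theorem 3 and Proposition 4).
4. The earliest unstable point in a polynomially large sample locates the critical time, up to a polynomial change of tolerance (Corollary 5).

We assume no mixture structure, smoothness, log-concavity or functional inequality for the data.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. The letter $Z$ denotes a standard Gaussian vector, and $c,C>0$ denote universal constants that may change from line to line. The Poincaré constant $C_P$ of a law is the best constant in $\operatorname{Var}g\le C_P\,\mathbb E|\nabla g|^2$.

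The data is $Y\sim\mu$ on $\mathbb R^D$, with
$$M=\mathbb E|Y|^2<\infty,\qquad \Lambda=\log(e+M).$$
Its symmetry group $G$ consists of the orthogonal maps that preserve $\mu$.

**Continuous diffusion models.** We index the variance preserving process by its signal level $\theta\in(0,1)$. The state is distributed as
$$X_\theta=\theta Y+\sigma_\theta Z,\qquad \sigma_\theta^2=1-\theta^2,$$
and has density $p_\theta=e^{-V_\theta}$. In the time $\log\theta$, the generative dynamics is
$$dX=-2\nabla u_\theta(X)\,d\log\theta+\sqrt2\,dB,\qquad u_\theta(x)=V_\theta(x)-\tfrac14|x|^2. \tag{1}$$
Up to a positive factor set by the noise schedule, $u_\theta$ is the potential of Raya and Ambrogioni. Its critical points are called fixed-points.

**Convex wells.** Let $\mathcal C$ be the set of probability densities $q=e^{-W}$ for which $W-|x|^2/4$ is convex, possibly with infinite values. Thus $u_\theta$ is convex exactly when $p_\theta\in\mathcal C$.

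We use three standard facts about $q\in\mathcal C$ (Caffarelli, 2000; Saumard and Wellner, 2014). First, $C_P(q)\le2$. Second,
$$q(A)\ge\tfrac12\quad\Longrightarrow\quad q\{x:\operatorname{dist}(x,A)>r\}\le e^{-r^2/4}. \tag{2}$$
Third, if $X\sim q$ and $0<b<1$, the density $q^{(b)}$ of $bX+\sqrt{1-b^2}\,Z$ satisfies
$$\frac{I}{1+b^2}\preceq-\nabla^2\log q^{(b)}\preceq\frac{I}{1-b^2}. \tag{3}$$

## 3 Theoretical analysis

Call a point $x$ *unstable at level $a$* if $\nabla^2u_a(x)$ has a negative eigenvalue. Let $\tau(a)$ be the probability that $X_a$ is unstable. We define the *instability* and the *non-convexity* by
$$\mathcal I(\theta)=\int_0^\theta\tau(a)\,\frac{da}{a},\qquad \mathcal N(\theta)=\inf_{q\in\mathcal C}\operatorname{TV}(p_\theta,q).$$
The first is the expected time that a trajectory of (1) has spent at unstable points. Both are non-decreasing, the second by (3).

The identity
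$$\nabla^2V_a=\sigma_a^{-2}I-a^2\sigma_a^{-4}\operatorname{Cov}(Y\mid X_a)$$
shows that a point is unstable exactly when $a^2\|\operatorname{Cov}(Y\mid X_a)\|>(1-a^4)/2$. Markov's inequality then gives
$$\tau(a)\le3a^2M\qquad(a\le\tfrac12), \tag{4}$$
so $\mathcal I$ is finite.

### 3.1 Symmetry breaking in a one-dimensional model

Take $Y=\pm1$ with equal probabilities. The posterior variance is largest at the origin, where it equals one. Hence $\mathcal I$ and $\mathcal N$ vanish precisely for $\theta^2\le\sqrt2-1$, which is the critical value found by Raya and Ambrogioni.

This example also shows why the history matters. As $\theta\to1$, almost all particles sit deep inside one of two wells, so $\tau(\theta)\to0$. The law is nevertheless far from $\mathcal C$.

### 3.2 Local stability and global convexity for arbitrary datasets

**Theorem 1.** *Let $\mu$ have finite second moment, let $0<\theta<1$, and put $\sigma=\sigma_\theta$. Then*
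$$\text{(a)}\quad \mathcal N(\theta)\le\Big(\frac{CD}{\sigma}\Big)^{C}\Lambda\;\mathcal I(\theta)^{\sigma^2/100},\qquad\qquad \text{(b)}\quad \mathcal I(\theta)\le C\Lambda\sqrt D\;\mathcal N(\theta)^{1/4}.$$
*Part (a) remains true when the infimum defining $\mathcal N$ is restricted to $G$-invariant densities.*

The same $\theta$ appears on both sides. For example, suppose that $D\to\infty$, that $\Lambda$ grows at most polynomially, and that $\theta=\theta(D)$ stays bounded away from one. Then $\mathcal I(\theta)$ decays faster than every power of $D$ if and only if $\mathcal N(\theta)$ does.

The substance is part (a). We follow the best convex approximation $q$ of $p_a$, measured by $\mathrm{KL}(q\|p_a)$, as $a$ increases. The argument has three steps.

- The function $\log(q/p_a)$ is semiconcave. This forces events that are rare under $p_a$ to be rare under $q$, even at probabilities far below the distance between the two laws.
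- Under a law in $\mathcal C$, a regular function that is convex at most points is close to a convex function. We prove this by optimal transport. It gives a competitor to $q$, and shows that $\log(q/p_a)$ is almost constant under $q$.
- Conservation of probability then shows that the approximation error is almost constant in time.

The resulting bound on the growth of the error does not involve the error itself. Errors therefore add up over time, instead of being amplified at a rate depending on $D$. Supplemental Section A gives the full proof.

### 3.3 The symmetric phase

**Corollary 2.** *Suppose that the right side of Theorem 1(a) is less than $\varepsilon$. Then there is a diffusion model on the levels $0<a\le\theta$, with potentials $\tilde u_a$, that has the following properties. Write $b=a/\theta$.*

1. *The law of its whole trajectory is within $\varepsilon$ in total variation of the law of the exact trajectory.*
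2. *For $b<1$, the potential is $G$-invariant, and everywhere*
$$\Big(\frac1{1+b^2}-\frac12\Big)I\preceq\nabla^2\tilde u_a\preceq\Big(\frac1{1-b^2}-\frac12\Big)I.$$
*It has exactly one fixed-point, which is stable and is fixed by $G$.*
3. *If two of its trajectories are driven by the same noise from level $a$ to level $\theta$, their distance is multiplied by at most $2b/(1+b^2)$.*

*Proof.* Take a $G$-invariant $q\in\mathcal C$ within $\varepsilon$ of $p_\theta$, run the noising process from $q$, and reverse it. The two trajectory laws come from applying one Markov kernel to $q$ and to $p_\theta$, which gives the first claim. The second follows from (3) and the uniqueness of the minimizer of a strongly convex function. By (1), distances contract at rate at least $(1-b^2)/(1+b^2)$. Integrating this rate against $db/b$ gives the third claim. ∎

### 3.4 Instability and the selection of features

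A binary feature of the sample is a measurable set $A$. We call it selected when the current state explains more than half of its variance. The amount of selection is
$$\mathcal S(\theta)=\sup_A\Big[\operatorname{Var}\mathbb P(Y\in A\mid X_\theta)-\tfrac12\mu(A)\mu(A^c)\Big]\ge0.$$
Equivalently, clone a trajectory at level $\theta$ and finish the two copies independently, as in Biroli et al. (2024). A feature is selected when the clones disagree on it less than half as often as independent samples do.

**Theorem 3.** *Let $0<\theta<1$ and $0<\varepsilon\le1/64$.*

*(a) We have $\mathcal S(\theta/\sqrt3)\le2\,\mathcal N(\theta)$.*

*(b) If $\mathcal S(\theta)\le\varepsilon$ and $a^2\le c\,\theta^2/\log(D/\varepsilon)$, then $\mathcal N(a)\le17\varepsilon$. Consequently, $\mathcal I(a)\le C\Lambda\sqrt D\,\varepsilon^{1/4}$.*

With Theorem 1, this says that selection requires instability, and that instability is soon followed by selection. In the time $\log\theta$, the delay is at most $\frac12\log\log(D/\varepsilon)+C$.

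The next example shows that this delay can occur. It also shows that "convex" cannot be strengthened to "quadratic".

**Proposition 4.** *Let the coordinates of $Y$ be independent centered exponential variables of variance one. Then $\mathcal S(1/\sqrt5)=0$, and the following hold for large $D$.*

*(a) We have $\mathcal N(10/\sqrt{\log D})\ge1/4$.*

*(b) At $\theta=D^{-1/7}$ we have $\mathcal N(\theta)\le e^{-cD^{2/7}}$, while $p_\theta$ is at total variation distance at least $\frac12-o(1)$ from every Gaussian law.*

Both results are proved in supplemental Section B.

## 4 Locating the critical time from samples

Whether a point is unstable can be read from one Jacobian of the score. Theorem 1 therefore gives a direct procedure.

Fix $\theta_0<\theta_1$. Draw $n$ independent levels $a_i$, with $\log a_i$ uniform on $[\log\theta_0,\log\theta_1]$, and draw one noised data point at each level. Let $\hat\theta$ be the smallest level whose point is unstable, or $\theta_1$ if there is none.

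**Corollary 5.** *Fix $\theta_1<1$ and let $0<\varepsilon<1/2$. There are a constant $C'$ depending only on $\theta_1$, a level $\theta_0$, and a sample size $n\le(D\Lambda/\varepsilon)^{C'}$ with the following property. With probability at least $1-2\varepsilon$, we have $\mathcal N(\hat\theta)\le\varepsilon$ and, if an unstable point was found,*
$$\mathcal N(\hat\theta)\ge\big(\varepsilon/(D\Lambda)\big)^{C'}.$$

*Proof.* By Theorem 1(a), there is an inverse polynomial $\delta\le1$ such that $\mathcal I\le2\delta$ implies $\mathcal N\le\varepsilon$ on $(0,\theta_1]$. Set
$$\theta_0^2=\frac{\delta\theta_1^2}{4+4M},\qquad \ell=\log\frac{\theta_1}{\theta_0},\qquad n=\Big\lceil\frac\ell\delta\log\frac1\varepsilon\Big\rceil.$$
Then $\mathcal I(\theta_0)\le\delta$ by (4).

Each draw is unstable and has level at most $a$ with probability $(\mathcal I(a)-\mathcal I(\theta_0))/\ell$. Hence $\mathcal I(\hat\theta)>2\delta$ has probability at most $e^{-n\delta/\ell}\le\varepsilon$. By a union bound, the probability of finding an unstable point at a level where $\mathcal I<\varepsilon\ell/n$ is at most $\varepsilon$. Theorem 1(b) completes the proof. ∎

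## 5 Related work

**Symmetry breaking and speciation.** The picture studied here is due to Raya and Ambrogioni (2023). Biroli et al. (2024) derived a criterion for the first transition from the top eigenvalue of the data covariance. Achilli et al. (2026) treated classes that are not separated by their means. Li and Chen (2024) proved critical windows for mixtures of strongly log-concave laws. Marta and Causin (2026) studied bifurcations on manifolds, and Bozorgnia (2026) compared several speciation times. To our knowledge, no earlier work deduces approximate global convexity from stability along typical trajectories.

**Creation of log-concavity.** Noise of variance $R^2$ makes a law supported in a ball of radius $R$ log-concave (Lee and Vázquez, 2003; Bardet et al., 2018). Brigati and Pedrotti (2024) proved eventual log-concavity for log-Lipschitz perturbations of strongly log-concave laws. They also showed that no tail condition suffices. These are results about exact log-concavity. Theorem 1 gives a necessary and sufficient condition for the approximate strong log-concavity that corresponds to a convex potential.

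**Stochastic localization.** The Hessian of the potential is determined by the covariance process of Eldan (2013). High-probability bounds on this process are known to yield weak Poincaré inequalities (Huang et al., 2025). Theorem 1(a) draws a stronger, structural conclusion about the noised law from a hypothesis of this type. Theorem 3(b) is a converse that needs no log-concavity. Its proof also uses the relation between Poincaré constants and maximal correlation studied by Klartag and Ordentlich (2024).

**Sources of the techniques.** The trace–determinant step in Lemma 8 comes from the transport proofs of Talagrand (1996) and Cordero-Erausquin (2002). Lemma 7 is in the spirit of the one-sided deviation bounds for convex functions of Paouris and Valettas (2018).

Cumulants were used for low-degree estimation by Schramm and Wein (2022). Cumulant tensors and Appell polynomials are central to the recent proofs of the KLS conjecture (Balasubramanian and Kasiviswanathan, 2026; Bizeul et al., 2026). Baliga (2026) approximates scores by polynomials under uniform curvature and covariance bounds. Our matrix moment argument follows Huang and Tropp (2021), and the removal of a poorly connected set is the standard pruning step for expanders.

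## 6 Discussion and conclusions

The first phase of generation has a general meaning. It lasts as long as typical trajectories are stable. Throughout it, the model is statistically close to one with a single symmetric convex well. Local probes of the potential therefore certify a global property, without any knowledge of where the fixed-points are.

The results have limits. They concern the exact score, and the polynomial exponents are far from practical. The contraction in Corollary 2 belongs to the nearby model, since the exact potential can be irregular on rare sets. We do not describe the later transitions.

Finally, Proposition 4 shows that the Gaussian late start of Raya and Ambrogioni cannot be justified in general by closeness to a Gaussian in total variation. It would be interesting to know whether a convex initialization that is accurate throughout the first phase can be learned efficiently.

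# Supplementary Material

**Outline**

- Section A: proof of Theorem 1.
- Section B: proofs of Theorem 3 and Proposition 4.

## A Mathematical derivations for stability and convexity

### A.1 Rare events under a nearby convex well

In this subsection, $p=e^{-V}$ is the density of $X=U+\sigma Z$, where $U$ is any random vector independent of $Z$ and $0<\sigma\le1$. Every $p_a$ with $a\le\theta$ has this form, with $\sigma=\sigma_\theta$. Differentiation gives
$$\nabla V=\frac{\mathbb E[Z\mid X]}{\sigma},\qquad \nabla^2V=\frac{I-\operatorname{Cov}(Z\mid X)}{\sigma^2}\preceq\frac I{\sigma^2}. \tag{5}$$
Also, $\sigma^3\nabla^3V$ is the third central moment of $Z$ given $X$.

**Lemma 6.** *If $q\in\mathcal C$ has mean $m$ and $\operatorname{TV}(p,q)\le1/4$, then*
$$|\nabla^jV(x)|\le\big[C(\sqrt D+|x-m|)/\sigma^2\big]^j,\qquad j=1,2,3.$$

*Proof.* Put $\bar V=V-\frac D2\log(2\pi\sigma^2)\ge0$. Bayes' formula gives
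$$\mathbb E\big[e^{|Z|^2/2}\mid X=x\big]=e^{\bar V(x)}.$$
Hence $\mathbb E[|Z|^j\mid X]\le C(1+\bar V)^{j/2}$ for $j\le3$. Jensen's inequality gives $|\nabla V|\le\sqrt{2\bar V}/\sigma$, so $\sqrt{2\bar V}$ is $1/\sigma$-Lipschitz.

Since $\mathbb E_q|x-m|^2\le2D$, the ball of radius $\sqrt{8D}$ around $m$ has $p$-mass at least $1/2$. Its volume is at most $C^D$, so it contains a point where $\bar V\le CD/\sigma^2$. Therefore
$$\sqrt{1+\bar V(x)}\le C(\sqrt D+|x-m|)/\sigma,$$
and the formulas for the derivatives finish the proof. ∎

From now on, let $\eta=c_0\sigma^2/D$, where $c_0$ is a sufficiently small universal constant.

**Lemma 7.** *Let $q=e^{-W}\in\mathcal C$ with $W$ finite. If $\operatorname{TV}(p,q)\le\eta^2$, then every measurable set $E$ satisfies*
$$q(E)\le9\,p(E)^{\sigma^2/8}.$$

*Proof.* Let $f=\log(q/p)=V-W$. By (5) and the convexity of $W$, at every point $x$ of differentiability and for all $y$,
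$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{|y-x|^2}{2\sigma^2}. \tag{6}$$
Since $\mathbb E_p|e^f-1|\le2\eta^2$, we have $p\{|f|>\eta/4\}\le16\eta$.

Let $X\sim p$ and $X'=X+\eta Z'$, with $Z'$ an independent standard Gaussian. Comparing the Gaussian parts of $X$ and $X'$ shows that their laws are within $C\sqrt D\,\eta^2/\sigma^2\le C\eta$ in total variation.

Suppose that $|\nabla f(X)|>1$. With conditional probability at least $1/10$, both $\langle\nabla f(X),Z'\rangle\le-1$ and $|Z'|^2\le20D$ hold. In that case (6) gives $f(X')<f(X)-\eta/2$, so one of $|f(X)|$ and $|f(X')|$ exceeds $\eta/4$. It follows that $p\{|\nabla f|>1\}\le C\eta$.

For small $c_0$, the set $A=\{f\le1,\ |\nabla f|\le1\}$ therefore has $q(A)\ge1/2$. By (6),
$$f(y)\le2+\operatorname{dist}(y,A)^2/\sigma^2.$$
With (2), this gives $q(E)\le e^{2+r^2/\sigma^2}p(E)+e^{-r^2/4}$ for all $r\ge0$. Take $r^2=\frac{\sigma^2}2\log(1/p(E))$. ∎

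### A.2 From local to global convexity by optimal transport

**Lemma 8.** *Let $q=e^{-W}\in\mathcal C$ with $W$ finite. Let $\chi\ge0$ be Lipschitz, compactly supported and not identically zero, and let $\nu$ have density $\rho=\chi^2q/\mathbb E_q\chi^2$. Suppose that $\Phi$ is smooth and that $\nabla^2\Phi\succ0$ on the support of $\chi$.*

*Then $\nabla\Phi=\nabla\xi\circ R$ holds $\nu$-almost everywhere, where $\xi:\mathbb R^D\to\mathbb R$ is convex, $R$ preserves $\nu$, and*
$$\mathbb E_\nu|R(x)-x|^2\le64\,\frac{\mathbb E_q|\nabla\chi|^2}{\mathbb E_q\chi^2}.$$
*The gradients of $\xi$ lie in the convex hull of $\nabla\Phi(\operatorname{supp}\chi)$.*

*Proof.* The map $\nabla\Phi$ is a local diffeomorphism near the support of $\nu$. So the image of $\nu$ has a density $\rho'$. The area formula, which sums over preimages, gives
$$\rho'(\nabla\Phi(x))\ge\rho(x)/\det\nabla^2\Phi(x).$$

By the theorem of Brenier (1991), there are convex functions $\psi$ and $\xi$ whose gradients push $\rho'$ to $\rho$ and $\rho$ to $\rho'$, and are inverse to each other almost everywhere for these laws. Both functions can be taken finite on $\mathbb R^D$, with gradients in the convex hull of the support of the target. Put $R=\nabla\psi\circ\nabla\Phi$. This map preserves $\nu$, and $\nabla\xi\circ R=\nabla\Phi$.

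Write $\nabla^2\psi$ for the Alexandrov Hessian, and set
$$J(x)=\nabla^2\psi(\nabla\Phi(x))\,\nabla^2\Phi(x).$$
The Monge–Ampère equation $\rho'=\rho(\nabla\psi)\det\nabla^2\psi$ holds $\rho'$-almost everywhere (McCann, 1997). Hence $\det J(x)\ge\rho(x)/\rho(R(x))$.

The matrix $J$ is a product of two positive semidefinite matrices, so its eigenvalues are real and non-negative. Therefore
$$\operatorname{tr}J-D\ge\log\det J\ge\log\rho(x)-\log\rho(R(x)).$$
The function $\log\rho$ is $\nu$-integrable and $R$ preserves $\nu$. Thus $\mathbb E_\nu\operatorname{tr}J\ge D$.

Mollify $\psi$ to get smooth convex functions $\psi_n$, and put $R_n=\nabla\psi_n\circ\nabla\Phi$. Almost everywhere on the support of $\nu$, we have $R_n\to R$ boundedly and $0\le\operatorname{div}R_n\to\operatorname{tr}J$. Fatou's lemma and integration by parts give
$$D\le-\int\langle\nabla\rho,R\rangle.$$
Since $-\int\langle\nabla\rho,x\rangle=D$, we obtain $\int\langle\nabla\rho,R-x\rangle\le0$. Expanding $\nabla\rho$ and using Cauchy–Schwarz,
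$$-\mathbb E_\nu\langle\nabla W,R-x\rangle\le2\Big(\frac{\mathbb E_q|\nabla\chi|^2}{\mathbb E_q\chi^2}\Big)^{1/2}\big(\mathbb E_\nu|R-x|^2\big)^{1/2}.$$
On the other hand, strong convexity gives
$$0=\mathbb E_\nu[W(R)-W(x)]\ge\mathbb E_\nu\langle\nabla W,R-x\rangle+\tfrac14\mathbb E_\nu|R-x|^2.$$
The last two inequalities prove the lemma. ∎

### A.3 Proof of Theorem 1(a)

The claim is trivial if $\mathcal I(\theta)\ge1$. Otherwise, fix $\delta\in(0,1)$ with $\delta\ge\mathcal I(\theta)$, and put
$$k=\log(e/\delta),\qquad r=2\sqrt D+2\sqrt k+1,\qquad L=C_1r/\sigma^2,$$
where $C_1$ is a large universal constant. In this proof, $K$ denotes any quantity bounded by $(CDk/\sigma)^C$.

**Step 1: the variational problem.** Let $\mathcal W$ consist of the $G$-invariant densities $q=e^{-W}\in\mathcal C$ for which $W$ is finite and
$$|\nabla W(x)-\nabla W(y)|\le L+|x-y|\quad\text{for almost all }x,y.$$
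This class contains the standard Gaussian $\gamma$. It is closed under convex combinations of the functions $W$, followed by normalization. It is also closed under translation by vectors fixed by $G$.

If $q\in\mathcal W$ has mean $m$, then $\mathbb E_q\nabla W=0$ gives
$$|\nabla W(x)|\le L+\sqrt{2D}+|x-m|. \tag{7}$$
Define
$$\mathcal K(a)=\min_{q\in\mathcal W}\mathrm{KL}(q\|p_a),\qquad 0<a\le\theta.$$
By convexity of relative entropy,
$$\mathcal K(a)\le\mathbb E\,\mathrm{KL}\big(\gamma\,\|\,N(aY,\sigma_a^2I)\big)\le a^2(D+M)/\sigma^2. \tag{8}$$

We check that the minimum exists and can be differentiated. The family $(p_a)$ is tight, so all competitors whose relative entropy is at most $(D+M)/\sigma^2$ have means in a fixed ball. By (7) and Arzelà–Ascoli, the members of $\mathcal W$ with mean in that ball form a compact set under locally uniform convergence, and they have uniform Gaussian tails. Both $V_a$ and $\partial_aV_a$ grow polynomially, locally uniformly in $a$.

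Hence the minimum is attained and $\mathcal K$ is locally Lipschitz. Wherever $\mathcal K$ is differentiable, its derivative can be computed with a minimizer $q$ held fixed.

Fix such a level $a$, and write $p=p_a$, $V=V_a$ and $m=\mathbb E_qx$. The Fokker–Planck equation reads
$$a\,\partial_aV=\operatorname{div}\big(p\,(x-\nabla V)\big)/p.$$
The vector $m$ is fixed by $G$. Optimality under translations along $m$ therefore gives $\mathbb E_q\langle m,\nabla V\rangle=0$. Consequently,
$$a\,\mathcal K'(a)=\mathbb E_qh,\qquad h=\frac{\operatorname{div}(pv)}p,\qquad v=x-m-\nabla V. \tag{9}$$

In Steps 2–4 we prove that
$$\mathcal K(a)\le\eta^4\quad\Longrightarrow\quad |a\,\mathcal K'(a)|\le K\,(\tau(a)+\delta)^{\sigma^2/32}. \tag{10}$$
Assume that $\mathcal K(a)\le\eta^4$. Pinsker's inequality gives $\operatorname{TV}(p,q)\le\eta^2$, so Lemmas 6 and 7 apply. Put
$$f=V-W,\qquad \omega=10\,(\tau(a)+\delta)^{\sigma^2/8}.$$
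By Lemma 6, (7) and (2), the functions $|\nabla f|$, $|v|$ and $|h|$ have $L^4(q)$ norms at most $K$. In particular, (10) is trivial unless $\omega\le1/2$, which we now assume.

**Step 2: a convex competitor.** Let $B$ be the ball of radius $r$ around $m$. Let $\lambda(x)$ be the smallest eigenvalue of $\nabla^2u_a(x)$. By Lemma 6, $\lambda$ is $K$-Lipschitz on $B$. With $\alpha=\omega^{1/4}$, define
$$\chi=\min\big\{1,\ (1+\lambda/\alpha)_+,\ (r-|x-m|)_+\big\},\qquad \Phi=u_a+\alpha|x-m|^2.$$
Then $\nabla^2\Phi\succeq\alpha I$ on the support of $\chi$.

If $\chi(x)<1$, then $x$ is unstable or $|x-m|>2\sqrt D+2\sqrt k$. Lemma 7 and (2) give
$$q\{\chi<1\}\le9\,\tau(a)^{\sigma^2/8}+e^{-k}\le\omega.$$
Thus $\mathbb E_q\chi^2\ge1/2$ and $\mathbb E_q|\nabla\chi|^2\le K\omega/\alpha^2=K\sqrt\omega$.

Apply Lemma 8. Since $R$ preserves $\nu$ and $\nabla\Phi$ is $K$-Lipschitz on $B$,
$$\mathbb E_\nu|\nabla\xi-\nabla\Phi|^2=\mathbb E_\nu|\nabla\Phi-\nabla\Phi\circ R|^2\le K\sqrt\omega.$$
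By Lemma 6, the convex hull of $\nabla\Phi(B)$ has diameter at most $Cr/\sigma^2$, with $C$ independent of $C_1$. We choose $C_1\ge C$.

Then $|\nabla\xi-\nabla\Phi|\le K(1+|x-m|)$ almost everywhere. By Cauchy–Schwarz, the set $\{\chi<1\}$ contributes at most $K\sqrt\omega$ to $\mathbb E_q|\nabla\xi-\nabla\Phi|^2$. Also, $\mathbb E_q|\nabla\Phi-\nabla u_a|^2\le8D\sqrt\omega$. Hence $\widetilde W=|x|^2/4+\xi$ satisfies
$$\mathbb E_q|\nabla\widetilde W-\nabla V|^2\le K\sqrt\omega. \tag{11}$$
Averaging $\xi$ over $G$ preserves (11), by Jensen's inequality, and preserves the bound on the diameter of its gradients. So we may assume that the density proportional to $e^{-\widetilde W}$ lies in $\mathcal W$.

**Step 3: optimality.** Along the densities proportional to $e^{-(1-s)W-s\widetilde W}$, the derivative of the relative entropy at $s=0$ is $-\operatorname{Cov}_q(f,\widetilde W-W)$. It must be non-negative.

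Since $\widetilde W-W=f+(\widetilde W-V)$, Cauchy–Schwarz, the Poincaré inequality for $q$, and (11) give
$$\operatorname{Var}_qf\le\operatorname{Var}_q(\widetilde W-V)\le K\sqrt\omega. \tag{12}$$

**Step 4: conservation of probability.** Let $f_0=\mathbb E_qf$ and $\varphi=\min\{e^{f_0},e^{f+1}\}$. Since $q=e^fp$,
$$\mathbb E_qh=\mathbb E_q\big[(1-\min\{e^{f_0-f},e\})\,h\big]+\int\varphi\,\operatorname{div}(pv).$$
The first term is at most $e\,\mathbb E_q[|f-f_0|\,|h|]$ in absolute value.

Because $p\varphi\le e\,q$ has Gaussian tails, we can integrate the second term by parts. It equals
$$-e\,\mathbb E_q\big[\mathbf 1_{\{f<f_0-1\}}\langle\nabla f,v\rangle\big].$$
By Chebyshev's inequality and Cauchy–Schwarz, both terms are at most $K(\operatorname{Var}_qf)^{1/2}$ in absolute value. By (12), this is at most $K\omega^{1/4}$. Together with (9), this proves (10).

**Step 5: integration in time.** Let
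$$a_0^2=\min\{\theta^2,\ \delta/(D+M)\},\qquad \ell=\log(\theta/a_0)\le K\Lambda.$$
By (8), $\mathcal K(a_0)\le\delta/\sigma^2$. By Hölder's inequality and $\mathcal I(\theta)\le\delta$,
$$\int_{a_0}^\theta(\tau(a)+\delta)^{\sigma^2/32}\,\frac{da}a\le2(1+\ell)\,\delta^{\sigma^2/32}.$$
So, until $\mathcal K$ first reaches $\eta^4$, inequality (10) gives
$$\mathcal K(a)\le K\Lambda\,\delta^{\sigma^2/32}\le(CD/\sigma)^C\Lambda\,\delta^{\sigma^2/50}=:E.$$
The second inequality absorbs the powers of $k=\log(e/\delta)$.

If $E<\eta^4$, continuity shows that $\mathcal K$ never reaches $\eta^4$. Pinsker's inequality then gives a $G$-invariant $q\in\mathcal C$ within $\sqrt E$ of $p_\theta$. If $E\ge\eta^4$, every density is within $1\le\sqrt E/\eta^2$ of $p_\theta$. In both cases the distance is at most $\sqrt E/\eta^2$. Let $\delta\downarrow\mathcal I(\theta)$. ∎

### A.4 Proof of Theorem 1(b)

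Let $q\in\mathcal C$ satisfy $\operatorname{TV}(p_\theta,q)\le\varepsilon$, where $0<\varepsilon\le1$. For $a=b\theta$, write $X_a=bX_\theta+sZ$ with $s^2=1-b^2$.

Let $\pi_x$ be the law of $Z$ given $X_a=x$. Let $\tilde\pi_x$ be the same conditional law when $X_\theta$ is drawn from $q$. The two joint laws are within $\varepsilon$, so $t(x)=\operatorname{TV}(\pi_x,\tilde\pi_x)$ satisfies $\mathbb E_{p_a}t\le2\varepsilon$.

Write each covariance as half the second moment of a difference of independent copies. Cauchy–Schwarz then gives
$$\|\operatorname{Cov}\pi_x-\operatorname{Cov}\tilde\pi_x\|\le C\sqrt{t(x)}\,\big(\mathbb E_{\pi_x}|Z|^4+\mathbb E_{\tilde\pi_x}|Z|^4\big)^{1/2}.$$
The integral of the right side against $\min\{p_a,q^{(b)}\}$ is at most $CD\sqrt\varepsilon$.

By (3), $-\nabla^2\log q^{(b)}\succeq(\frac12+\frac{s^2}4)I$. By (5), the left side above is therefore at least $s^4/4$ at an unstable point. Markov's inequality yields
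$$\tau(b\theta)\le\varepsilon+\frac{CD\sqrt\varepsilon}{s^4}\le\frac{A}{(1-b)^2},\qquad A=CD\sqrt\varepsilon.$$

We integrate against $db/b$, also using $\tau\le1$. The range $b\ge1/2$ contributes at most $C\sqrt A$. By (4), the range $b\le1/2$ contributes at most
$$\int_0^{1/2}\min\{1,\,4A,\,3b^2M\}\,\frac{db}b\le C\Lambda\sqrt A.$$
Let $\varepsilon\downarrow\mathcal N(\theta)$. ∎

## B Mathematical derivations for the selection of features

### B.1 Stability under a Poincaré inequality

**Proposition 9.** *Let $U$ be centered with $C_P(U)\le t$, and let $X=U+Z$ have density $e^{-V}$. If $k\ge1$ is an integer with $kt\le c$, then*
$$\mathbb P\big(\nabla^2V(X)\not\succeq\tfrac12I\big)\le CD^2e^{-k}.$$

We approximate $\nabla V$ by a polynomial, bound its coefficients, and then bound its Jacobian.

**Appell tensors.** A Poincaré inequality implies exponential tails. We can therefore define symmetric polynomial tensors $P_j^U$ by
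$$e_w^U(x):=\frac{e^{\langle w,x\rangle}}{\mathbb Ee^{\langle w,U\rangle}}=\sum_{j\ge0}\frac{\langle P_j^U(x),w^{\otimes j}\rangle}{j!}.$$
Define $e^X_w$ and $P_j^X$ likewise, and let $H_j=P_j^Z$ be the Hermite tensors. Square brackets denote contraction.

For $j\ge1$, the tensor $P_j^U(U)$ has mean zero, and $\nabla\,T[P^U_j]=j\,T[P^U_{j-1}]$ for symmetric $T$. Iterating the Poincaré inequality gives
$$\|T[P_j^U(U)]\|_{L^2}\le t^{j/2}j!\,|T|. \tag{13}$$
Multiplying the generating functions gives
$$P_j^X(X)=\sum_{i=0}^j\binom ji\operatorname{Sym}\big(P_i^U(U)\otimes H_{j-i}(Z)\big). \tag{14}$$

Let $F$ be the $L^2$ projection of $\nabla V(X)$ on polynomials in $X$ of degree at most $k$. It has mean zero, so
$$F=\sum_{j=1}^kF_j[P_j^X],$$
where $F_j$ has one output index and $j$ symmetric input indices.

**Step 1: polynomial approximation.** Let $g(X)$ have unit $L^2$ norm and be orthogonal to all polynomials of degree at most $k$. Put
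$$h_j(x)=\mathbb E[g(x+Z)H_j(Z)],\qquad c_j=t^{j/2}\|h_j(U)\|_{L^2}.$$
Then $\nabla h_j=h_{j+1}$, and Bessel's inequality gives $c_j\le t^{j/2}\sqrt{j!}$.

For $1\le j\le k$, orthogonality and (14) give
$$\mathbb Eh_j(U)=-\sum_{i=1}^j\binom ji\operatorname{Sym}\mathbb E\big[P_i^U(U)\otimes h_{j-i}(U)\big].$$
By (13) and the Poincaré inequality, the last expectation has norm at most $t^{(i+1)/2}i!\,\|h_{j-i+1}\|_{L^2}$. Also, $\|h_j\|_{L^2}\le|\mathbb Eh_j|+\sqrt t\,\|h_{j+1}\|_{L^2}$. Hence
$$c_j\le c_{j+1}+\sum_{i=1}^j(kt)^i\,c_{j+1-i}.$$

Let $m_*=\max_{1\le j\le k+1}2^jc_j$. For $j\le k$, the last inequality gives
$$2^jc_j\le\Big(\frac12+\frac{kt}{1-2kt}\Big)m_*.$$
When $kt<1/4$, the maximum is therefore attained at $j=k+1$. It follows that
$$|\mathbb E[g(X)Z]|=|\mathbb Eh_1(U)|\le(4t)^{k/2}\sqrt{(k+1)!}\le(8kt)^{k/2}.$$
Since $\nabla V(X)=\mathbb E[Z\mid X]$, we can apply this to each normalized coordinate of $\nabla V-F$. We obtain
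$$\|\nabla V-F\|_{L^2}^2\le D(8kt)^k\le De^{-2k}. \tag{15}$$

**Step 2: cumulants.** A *flattening* of a tensor is the matrix obtained by splitting its indices into two non-empty groups. Let $\|T\|_\flat$ be the largest operator norm of a flattening. Flattening along one index shows that $|T|^2\le D\|T\|_\flat^2$.

Let $\kappa_n$ be the cumulant tensors of $U$, and let $\Gamma_{ab}=\mathbb E[P_a^U\otimes P_b^U]$. Then
$$\mathbb E[e^U_we^U_z]=1+\sum_{a,b\ge1}\frac{\Gamma_{ab}[w^{\otimes a},z^{\otimes b}]}{a!\,b!}=\exp\sum_{a,b\ge1}\frac{\kappa_{a+b}[w^{\otimes a},z^{\otimes b}]}{a!\,b!}. \tag{16}$$
By (13), the flattening of $\Gamma_{ab}$ between its two groups of indices has norm at most $t^{(a+b)/2}a!\,b!$. Such norms are submultiplicative under symmetrized tensor products.

Take the logarithm of (16) as a power series. After scaling out $t$, the norms of its coefficients are bounded by the coefficients of
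$$-\log\Big(1-\frac{xy}{(1-x)(1-y)}\Big).$$
Evaluating at $x=y=1/3$ gives $\|\kappa_n\|_\flat\le(3\sqrt t)^nn!$.

Expanding the exponential in (16) writes $\Gamma_{ab}$ as a sum of tensor products of cumulants. The sum runs over the partitions $\pi$ of the $a+b$ indices in which every block meets both groups. By the exponential formula,
$$\sum_\pi\prod_{B\in\pi}\|\kappa_{|B|}\|_\flat\le a!\,b!\,(12\sqrt t)^{a+b}. \tag{17}$$
Indeed, the left side divided by $a!\,b!$ is at most the coefficient of $x^ay^b$ in
$$\exp\Big(\sum_{n\ge2}\big(3\sqrt t\,(x+y)\big)^n\Big)-1,$$
and this series equals $e^{1/2}-1<1$ at $x=y=1/(12\sqrt t)$.

**Step 3: the coefficients of $F$.** Put $f(w)=\sum_jF_j[w^{\otimes j}]$. Integration by parts gives $\mathbb E[\nabla V\,e_w^X]=w$. Also, $\mathbb E[e^X_we^X_z]=e^{\langle w,z\rangle}\,\mathbb E[e^U_we^U_z]$. Differentiating the latter identity in $z$, we find that the normal equations of the projection are
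$$f(w)+\sum_{j=1}^k\sum_{b=1}^j\sum_{a\ge1}\binom jb\frac1{a!}\,F_j\big[w^{\otimes(j-b)},\,\Gamma_{ab}[w^{\otimes a},\,\cdot\,]\big]=w, \tag{18}$$
up to terms of degree greater than $k$.

We claim that contracting $F_j$ with the cumulants of one partition $\pi$ gives a tensor whose $\flat$-norm is at most $\|F_j\|_\flat\prod_{B\in\pi}\|\kappa_{|B|}\|_\flat$.

To see this, fix a flattening of the result. View it as a map from a non-empty group $\mathcal J$ of indices to the other group, which we take to contain the output index. It factors into three stages, each tensored with an identity.

1. Apply every cumulant that has a free index in $\mathcal J$, as a map from those indices to all its other indices.
2. Apply $F_j$, as a map from its indices that lie in $\mathcal J$ or are contracted with those cumulants, to its remaining indices.
3. Apply every other cumulant, as a map from its contracted indices to its free indices.

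Each cumulant has both free and contracted indices, $\mathcal J$ is non-empty, and the output index lies outside $\mathcal J$. So every map used is a flattening, which proves the claim.

Define
$$N(f)=\sum_{j=1}^k\varrho^{\,j-1}\|F_j\|_\flat,\qquad \varrho=80\sqrt k.$$
Symmetrization does not increase $\|\cdot\|_\flat$. Thus (17), (18) and the claim give
$$N(f-w)\le N(f)\sum_{a,b\ge1}(12\sqrt t\,\varrho)^a\,(12\sqrt t\,k/\varrho)^b\le Ckt\,N(f).$$
Since $N(w)=1$, for small $c$ we conclude that
$$\|F_1-I\|+\sum_{j=2}^k(80\sqrt k)^{j-1}\|F_j\|_\flat\le\tfrac14. \tag{19}$$

**Step 4: matrix moments.** For a random matrix $A$, write $\|A\|_{2n}=(\mathbb E\operatorname{tr}(AA^\top)^n)^{1/2n}$. For a matrix function $A$, let $\nabla_{\rm r}A$ and $\nabla_{\rm c}A$ be the block row and the block column formed by its partial derivatives. If $A(U)$ is a centered matrix polynomial and $n$ is odd, then
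$$\|A\|_{2n}\le n\sqrt{2t}\,\max\{\|\nabla_{\rm r}A\|_{2n},\|\nabla_{\rm c}A\|_{2n}\}. \tag{20}$$

To prove this, let $\hat A=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ and $S=\hat A(U)-\hat A(U')$, where $U'$ is an independent copy of $U$. Then $\mathbb ES^n=0$, since $n$ is odd. Computing in an eigenbasis of $S$ gives
$$|\partial(S^n)|^2\le n^2\operatorname{tr}\big((\partial S)^2S^{2n-2}\big).$$
The Poincaré inequality for $(U,U')$, applied to each entry of $S^n$, therefore gives
$$\mathbb E\operatorname{tr}S^{2n}\le tn^2\,\mathbb E\operatorname{tr}\Big(\sum_\alpha(\partial_\alpha S)^2\,S^{2n-2}\Big).$$
Hölder's inequality and $\|\hat A\|_{2n}\le\|S\|_{2n}$ yield (20).

For a matrix that is linear in a standard Gaussian vector, (20) holds with $\sqrt{2n}$ in place of $n\sqrt{2t}$. This is the non-commutative Khintchine inequality (Buchholz, 2001).

Now fix $1\le i<k$, put $T=F_{i+1}$, and choose an odd $n\in[k/i,3k/i]$. Expand the matrix $T[P_i^X]$ by (14). If $Z=(Z_1+\dots+Z_l)/\sqrt l$ with independent standard Gaussians, then
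$$H_l(Z)=l^{l/2}\,\mathbb E[Z_1\otimes\dots\otimes Z_l\mid Z].$$
Apply Jensen's inequality, then the Khintchine inequality to each of $Z_1,\dots,Z_l$, and then (20) to the remaining $i-l$ indices.

Each application moves one index of $T$ to the rows or to the columns. We end with a deterministic flattening of $T$, whose $2n$-norm is at most
$$\big(\|T\|_\flat^{2n-2}|T|^2\big)^{1/2n}\le D^{1/2n}\|T\|_\flat.$$
Therefore
$$\|T[P_i^X]\|_{2n}\le D^{1/2n}\|T\|_\flat\sum_{l=0}^i\binom il(2nl)^{l/2}\,(i-l)!\,(n\sqrt{2t})^{i-l}\le D^{1/2n}\|T\|_\flat\,(5\sqrt k)^i.$$
The last step uses $in\le3k$ and $kt\le1/4$.

By Markov's inequality, $\|T[P_i^X]\|\le(40\sqrt k)^i\|T\|_\flat$ except with probability $D\,64^{-k}$. We have $\nabla F=\sum_jjF_j[P_{j-1}^X]$ and $j\le2^{j-1}$. A union bound and (19) now give
$$\mathbb P\big(\|\nabla F(X)-I\|>\tfrac14\big)\le De^{-k}. \tag{21}$$

**Step 5: back to the exact Hessian.** By (13) and (14), $\|T[P_j^X]\|_{L^2}\le2\sqrt{j!}\,|T|$ for $j\le k$. With (19), this gives $\|\nabla^2F\|_{L^2}\le C\sqrt D$. The formula for $\nabla^3V$ as a conditional third moment gives $\|\nabla^3V\|_{L^2}\le CD^{3/2}$.

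Let $g=\nabla V-F$. Expand $g$ in Hermite polynomials of $Z$, conditionally on $U$, and use $j\le1+\sqrt{j(j-1)}$. By Cauchy–Schwarz and (15),
$$\|\nabla g\|_{L^2}^2\le\|g\|_{L^2}\big(\|g\|_{L^2}+\|\nabla^2g\|_{L^2}\big)\le CD^2e^{-k}.$$
Markov's inequality and (21) prove Proposition 9. ∎

### B.2 Proof of Theorem 3

We use the following bound of Klartag and Ordentlich (2024, Theorem 1.1):
$$\operatorname{Var}\mathbb E[g(U)\mid U+\sqrt s\,Z]\le\frac{\operatorname{Var}g(U)}{1+s/C_P(U)}. \tag{22}$$

**Part (a).** Let $q\in\mathcal C$ be within $\varepsilon'$ of $p_\theta$. Fix a set $A$, and put
$$g(x)=\mathbb P(Y\in A\mid X_\theta=x)\in[0,1].$$
The state at level $\theta/\sqrt3$ is $X'=(X_\theta+\sqrt2Z)/\sqrt3$.

If $X_\theta$ had law $q$, then (22) would give $\frac12\operatorname{Var}g-\mathbb E\operatorname{Var}(g\mid X')\le0$. Both variance terms are infima of expectations of functions with values in $[0,1]$. So each changes by at most $\varepsilon'$ when $q$ is replaced by $p_\theta$. Hence
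$$\operatorname{Var}\mathbb P(Y\in A\mid X')\le\tfrac12\operatorname{Var}g+2\varepsilon'\le\tfrac12\mu(A)\mu(A^c)+2\varepsilon'.$$

**Part (b).** We first remove a small part of the data to obtain a Poincaré inequality. Let $p^A$ be the density of $X_\theta$ on the event $\{Y\in A\}$. The joint law of two clones is
$$Q(A,A')=\int\frac{p^A\,p^{A'}}{p_\theta}.$$
The hypothesis says that $Q(A,A^c)\ge\frac12\mu(A)\mu(A^c)-\varepsilon$ for every $A$.

Consider the sets $B$ with $\mu(B)\le3/4$ and $Q(B,B^c)\le\mu(B)/16$. By the hypothesis, each has $\mu(B)\le16\varepsilon\le1/4$. This family contains the empty set and is closed under increasing countable unions. It therefore has a member $B$ that is maximal up to null sets.

If $A\subset B^c$ and $0<\mu(A)\le1/2$, then
$$Q(A,B^c\setminus A)>\mu(A)/16,$$
since otherwise $A\cup B$ would be a larger member.

Let $\mu'=\mu(\cdot\mid B^c)$. Its clone law satisfies $Q'\ge Q/\mu(B^c)$ on subsets of $B^c$, because $p^{B^c}\le p_\theta$. The reversible chain defined by $Q'$ thus has conductance at least $1/16$. By Cheeger's inequality (Lawler and Sokal, 1988), its spectral gap is at least a universal $c_1>0$.

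Equivalently, the squared maximal correlation between $Y'\sim\mu'$ and $X'_\theta=\theta Y'+\sigma_\theta Z$ is at most $1-c_1$. The law of total variance and the Gaussian Poincaré inequality give
$$\operatorname{Var}g(X'_\theta)\le\mathbb E|\nabla g(X'_\theta)|^2+(1-c_1)\operatorname{Var}g(X'_\theta).$$
Hence $C_P(X'_\theta)\le1/c_1$.

Now regard $X'_\theta$, after centering, as a new dataset. Its second moment is at most $CD$. Take $k=\lceil C\log(D/\varepsilon)\rceil$, and let $b_0^2=c/k$.

For $b\le b_0$, divide the noised state by $\sqrt{1-b^2}$ and apply Proposition 9 with $t\le Cb^2$. The probability of instability at level $b$ is at most $CD^2e^{-k}$. With (4), the instability of the new dataset at level $b_0$ is at most $CD^2ke^{-k}$.

If the constant in $k$ is large enough, Theorem 1(a) shows that the non-convexity of the new dataset at level $b_0$ is at most $\varepsilon$. Up to translation, its noised law at that level is the law of $\mu'$ noised to level $b_0\theta$. Since $\operatorname{TV}(\mu,\mu')\le16\varepsilon$, we obtain $\mathcal N(b_0\theta)\le17\varepsilon$. Monotonicity and Theorem 1(b) finish the proof. ∎

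### B.3 Proof of Proposition 4

The product of exponential laws has Poincaré constant $4$. So (22) gives $\mathcal S(1/\sqrt5)=0$.

**Part (a).** Let $\theta=10/\sqrt{\log D}$, and suppose that $q\in\mathcal C$ is at distance less than $1/4$ from $p_\theta$. The coordinates of $X_\theta$ have mean zero and variance one, so the coordinate medians of $q$ are at most $2$. By (2),
$$q\big\{\max_ix_i>2+\sqrt{8\log D}\big\}\le1/D.$$
Under $p_\theta$, each coordinate independently exceeds $\theta(\frac12\log D-1)\ge5\sqrt{\log D}-1$ with probability at least $\frac12D^{-1/2}$. So the event above has $p_\theta$-probability tending to one, which is a contradiction.

**Part (b).** The bound on $\mathcal N$ follows from Theorem 3(b), applied at level $1/\sqrt5$ with $\varepsilon=e^{-cD^{2/7}}/17$.

A coordinate $\zeta$ of $X_\theta$ has mean zero, variance one, third moment $2\theta^3$, and bounded sixth moment. For $m\in\mathbb R$, let $H$ be the Hellinger distance between the laws of $\zeta$ and $2m-\zeta$. By Cauchy–Schwarz,
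$$|\mathbb Eg(\zeta)-\mathbb Eg(2m-\zeta)|\le CH\big(\mathbb Eg(\zeta)^2+\mathbb Eg(2m-\zeta)^2\big)^{1/2}.$$
Take $g(x)=x$ if $|m|\ge\theta^3/4$, and $g(x)=x^3$ otherwise. In both cases we get $H\ge c\theta^3$.

The Hellinger affinity between $p_\theta$ and its reflection through any point is therefore at most $e^{-cD\theta^6}=o(1)$. A Gaussian law equals its reflection through its mean. By the triangle inequality, its total variation distance from $p_\theta$ is at least $\frac12-o(1)$. ∎
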